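# A Short Proof of the Delay-Independent Positive Lur'e Certificate for Neural Network Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the certificate of Montazeri and Siami for neural network (NN) feedback loops with constant delays and interval uncertainty. Under their sector, positivity and Hurwitz conditions, the integral operator that constructs the solution preserves an exponentially shrinking box. For a locally Lipschitz controller, this one inequality gives existence for all time, positivity, confinement to the sector region and exponential decay. The result holds for small nonnegative histories if the sector bound holds near the origin of the nonnegative orthant, and for all nonnegative histories if it holds on the whole orthant. The original statement draws the global conclusion from a local bound; we show by counterexample that this wording cannot be kept.

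## I. Introduction

A learned controller that acts through delayed channels on an imprecisely known plant needs a stability guarantee that tolerates both risks. Montazeri and Siami [1, Thm. 4] proposed an inexpensive one: enclose the NN in a sector, test signs at the lower edge of the sector, and test one matrix for Hurwitz stability at the upper edge. This paper concerns the proof of that certificate.

Without delays, the certificate is a positive version of Aizerman's conjecture [2], localized for NN controllers in [3]. Delay-independent stability of positive systems has been studied with linear Lyapunov–Krasovskii functionals [4] and by comparison arguments [5]–[8]. The closest estimate to ours is that of Feyzmahdavian, Charalambous and Johansson [6, Thm. 1]. We take the exponential envelope and the rate inequality from that line of work.

Our method also has classical sources. Burton [9] developed the use of contraction mappings to obtain existence and stability together. Trapping iterates between two functions is the idea behind lower and upper solutions [10], and the weighted metric below is Bielecki's [11]. Our contribution is the observation that the hypotheses of [1] are just what makes the box under the envelope invariant for the integral operator. Specifically, we provide:

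**1) One Argument for All Conclusions:** For a locally Lipschitz controller, we prove positivity and decay together. No Lyapunov functional, first-crossing argument, comparison theorem or Perron–Frobenius theory is used. The only theorem quoted in the main proof is Banach's contraction principle.

**2) All Three Risk Configurations:** The argument covers any number of delays, including zero delays, and so treats Theorems 2–4 of [1] at once. It also gives a decay rate and a delay-independent box of admissible histories.

**3) The Scope of the Certificate:** We prove the local statement for a local sector and the global statement for a global sector. We show that a local sector alone implies neither global positivity nor global stability.

### A. Notation

Inequalities, minima and maxima of vectors and matrices are entrywise, and $v>0$ means that every entry is positive. We write $\mathbf 1$ for the all-ones vector and $[0,w]=\{\xi:0\le \xi\le w\}$. A Metzler matrix is a square matrix with no negative entry off the diagonal. For $v>0$, let $\|\xi\|_v=\max_j|\xi_j|/v_j$. For a history $\phi$, let $\|\phi\|_v=\max_s\|\phi(s)\|_v$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm.

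## II. Problem Statement and Motivation

### A. Problem Description

The closed loop is

$$
\dot x(t)=A_0x(t)+\sum_{i=1}^{\ell}g_i\big(x(t-\tau_i)\big),\qquad g_i(\xi):=A_i\xi+B_i\Phi(C\xi). \tag{1}
$$

Here $x(t)\in\mathbb R^n$, $B_i\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. The constant matrices $A_i$ satisfy $\underline A_i\le A_i\le\overline A_i$ for $0\le i\le \ell$, and the constant delays satisfy $0\le\tau_i\le\tau$. The initial condition is $x=\phi$ on $[-\tau,0]$, with $\phi$ continuous.

As in [3], the controller $\Phi:\mathbb R^p\to\mathbb R^m$ is taken to be locally Lipschitz. This includes all feedforward networks with ReLU, tanh or sigmoid activations. Well-posedness is left implicit in [1], so Remark 1 treats less regular controllers too. We never assume that $\Phi$ is monotone.

### B. Challenges and Why Existing Proofs Are Longer

The desired conclusions depend on each other. The decay estimate needs positivity and the sector bound. Positivity also needs the sector bound. That bound applies only while the output stays in a given set $\Gamma$, which in turn needs an upper estimate on the state.

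The proof in [1] combines a positivity lemma, a Krasovskii functional and a further argument for the rate; it defers confinement to $\Gamma$ to earlier work. Two of its steps need repair. First, a nonnegative derivative at a zero does not prevent a coordinate from becoming negative, as $-t^2$ shows. Second, the rate argument requires the Lyapunov function to equal its maximum over $[t-\tau,t]$ on a dense set of times. For $\tau>0$, a strictly decreasing function has no such times.

The shortest rigorous route we know from the literature adapts [6]. It quotes an existence theorem, obtains positivity from Smith's invariance theorem [12, Thm. 5.2.1], and excludes a first crossing of the envelope by contradiction. For (1), these steps must also be localized to $\Gamma$. We keep only the existence argument, and run it in a set of functions that already have every desired property.

## III. Preliminaries and Background

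### A. Positive Systems

We need one standard fact and include its proof.

**Lemma 1.** *If $A$ is Metzler, then $e^{At}\ge0$ for $t\ge0$. If $A$ is also Hurwitz, then $-A^{-1}\mathbf 1>0$.*

*Proof.* Choose $c$ with $A+cI\ge0$. The power series gives $e^{At}=e^{-ct}e^{(A+cI)t}\ge0$. If $A$ is Hurwitz, then $-A^{-1}\mathbf 1=\int_0^\infty e^{At}\mathbf 1\,dt$. The integrand is continuous, nonnegative and equal to $\mathbf 1$ at $t=0$. ∎

### B. NN Sector Bounds

**Definition 1.** Let $\gamma_1\le\gamma_2$ be $m\times p$ matrices and let $\Gamma\subseteq\mathbb R^p$. The map $\Phi$ is *$\Gamma$-sector bounded in $[\gamma_1,\gamma_2]$* if $\gamma_1y\le\Phi(y)\le\gamma_2y$ for all $y\in\Gamma$.

In [1], $\Gamma$ is compact and connected; we need neither property. As in [1, Thm. 4], the sector bound is a hypothesis, and the way it was computed plays no role.

## IV. Main Results

We first prove the certificate with both risks present. We then treat trajectories known to remain in $\Gamma$ and read off the three configurations of [1].

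### A. Positivity-Based Certificate

Put $M_i:=\overline A_i+B_i\gamma_2C$ and $M:=\sum_{i=1}^\ell M_i$. The hypotheses of [1, Thm. 4], written for $\ell$ channels, are as follows.

**Assumption 1.**

**(I)** $\Phi$ is $\Gamma$-sector bounded in $[\gamma_1,\gamma_2]$.

**(II)** $\underline A_0$ is Metzler, $C\ge0$, and $B_i\ge0$ and $\underline A_i+B_i\gamma_1C\ge0$ for $1\le i\le\ell$.

**(III)** $H:=\overline A_0+M$ is Hurwitz.

**Theorem 1.** *Let $\Phi$ be locally Lipschitz and let Assumption 1 hold. There is a vector $v>0$ such that, for every $\tau\ge0$, some $\lambda>0$ satisfies*

$$
\big(\lambda I+\overline A_0+e^{\lambda\tau}M\big)v\le0. \tag{2}
$$

*Fix any $v>0$ and $\lambda>0$ satisfying (2), and any $r\ge0$ with $C[0,rv]\subseteq\Gamma$. For all admissible matrices and delays, and every history with $0\le\phi\le rv$, system (1) has a unique solution on $[-\tau,\infty)$, and*

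$$
0\le x(t)\le re^{-\lambda t}v\qquad(t\ge0). \tag{3}
$$

*In particular:*

*(a) If $\Gamma$ contains all sufficiently small $y\ge0$, the loop is positive and exponentially stable from all sufficiently small nonnegative histories. The permitted size does not depend on the delays.*

*(b) If $\Gamma\supseteq\mathbb R^p_+$, the loop is positive on $\mathbb R^n_+$ and globally exponentially stable from nonnegative histories.*

*Proof.* *The envelope.* By (II), $M_i\ge\underline A_i+B_i\gamma_1C\ge0$, and both $A_0$ and $H$ are Metzler. Lemma 1 gives $v:=-H^{-1}\mathbf 1>0$. For this $v$, the left side of (2) equals $-\mathbf 1$ at $\lambda=0$, so (2) holds for small $\lambda>0$.

Now fix $v,\lambda,r,\phi$ as in the statement and put $z(t):=re^{-\lambda t}v$ for $t\ge-\tau$. Let $\mathcal S$ be the set of continuous functions on $[-\tau,\infty)$ that equal $\phi$ on $[-\tau,0]$ and satisfy $0\le x\le z$. It is nonempty, since $\phi$ can be continued by $e^{-\lambda t}\phi(0)$. Define $\mathcal Tx:=\phi$ on $[-\tau,0]$ and

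$$
(\mathcal Tx)(t):=e^{A_0t}\phi(0)+\int_0^te^{A_0(t-s)}\sum_i g_i\big(x(s-\tau_i)\big)\,ds\qquad(t\ge0).
$$

By variation of constants, the solutions of (1) are the fixed points of $\mathcal T$.

*Invariance.* For $\xi\in[0,rv]$ we have $C\xi\in\Gamma$, so

$$
0\le(\underline A_i+B_i\gamma_1C)\xi\le g_i(\xi)\le M_i\xi .
$$

Every $x\in\mathcal S$ takes its values in $[0,rv]$ and satisfies $x(s-\tau_i)\le e^{\lambda\tau}z(s)$ for $s\ge0$. Hence, by (2) and $A_0\le\overline A_0$,

$$
0\le\sum_i g_i\big(x(s-\tau_i)\big)\le e^{\lambda\tau}Mz(s)\le\dot z(s)-A_0z(s).
$$

Multiply by $e^{A_0(t-s)}\ge0$, integrate, and use $0\le\phi(0)\le z(0)$:

$$
0\le(\mathcal Tx)(t)\le e^{A_0t}z(0)+\int_0^te^{A_0(t-s)}\big(\dot z(s)-A_0z(s)\big)\,ds=z(t). \tag{4}
$$

Thus $\mathcal T$ maps $\mathcal S$ into itself.

*The solution.* What remains is the usual Picard existence argument. Let $L$ be the sum of Lipschitz constants of the $g_i$ on $[0,rv]$, let $a:=\|A_0\|$, and choose $\mu>a+L$. The set $\mathcal S$ is complete in the metric $d(x,\tilde x):=\sup_{t\ge0}e^{-\mu t}\|x(t)-\tilde x(t)\|$, and

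$$
d(\mathcal Tx,\mathcal T\tilde x)\le L\,d(x,\tilde x)\,\sup_{t\ge0}\int_0^te^{(a-\mu)(t-s)}ds=\frac{L}{\mu-a}\,d(x,\tilde x).
$$

A contraction of a nonempty complete metric space has a fixed point. So (1) has a solution in $\mathcal S$, which is (3). For uniqueness, apply the same estimate to two solutions on a compact interval, with $L$ and $\mu$ chosen for a ball containing both.

Finally, the choice $r=\|\phi\|_v$ turns (3) into

$$
x(t)\ge0,\qquad\|x(t)\|_v\le e^{-\lambda t}\|\phi\|_v. \tag{5}
$$

Since $C\ge0$, the condition $C[0,rv]\subseteq\Gamma$ holds for all small $r$ in case (a) and for all $r$ in case (b). ∎

**Remark 1 (less regular controllers).** Inequality (4) does not use the Lipschitz property. Theorem 1 therefore also holds under either of the following assumptions.

*(i) All $\tau_i$ are positive, and $\Phi$ is Borel measurable and locally bounded.* Solutions are then understood to be absolutely continuous for $t\ge 0$. Put $h:=\min_i\tau_i$. For $t\ge0$, the restriction of $\mathcal Tx$ to $[-\tau,t+h]$ depends only on that of $x$ to $[-\tau,t]$. So there is exactly one solution, and on $[-\tau,kh]$ it equals $\mathcal T^kx\in\mathcal S$ for any $x\in\mathcal S$.

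*(ii) $\Phi$ is continuous and solutions of (1) are unique.* In the supremum norm, $\mathcal S$ is closed and convex, and its members tend to zero uniformly. This and the uniform continuity of the $g_i$ on $[0,rv]$ make $\mathcal T$ continuous. Members of $\mathcal T\mathcal S$ have uniformly bounded derivatives for $t>0$, so $\mathcal T\mathcal S$ is relatively compact by the Arzelà–Ascoli theorem. Now apply Schauder's theorem: a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact.

Some such assumption is necessary. The map $\Phi(y)=-\sqrt{\max\{-y,0\}}$ vanishes on $\mathbb R_+$, yet $\dot x=-x+\Phi(x)$ with $x(0)=0$ has the negative solution $-(1-e^{-t/2})^2$.

### B. Trajectories That Remain in the Sector Region

Local stability in $\Gamma$ can also be read, as in [3, Thm. 2], as a statement about every trajectory whose output stays in $\Gamma$. This version needs no condition on the shape of $\Gamma$ or the size of the history.

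**Corollary 1.** *Let $\Phi$ be locally Lipschitz, let Assumption 1 hold, and let $v>0$ and $\lambda>0$ satisfy (2). If a solution with $\phi\ge0$ has $Cx(t)\in\Gamma$ on $[-\tau,T]$, then (5) holds on $[0,T]$.*

*Proof.* The map $\tilde\Phi(y):=\min\{\max\{\Phi(y),\gamma_1y\},\gamma_2y\}$ is locally Lipschitz and obeys the sector bound on all of $\mathbb R^p_+$. It agrees with $\Phi$ on $\Gamma$, so $x$ solves (1) with controller $\tilde\Phi$ up to time $T$. Apply Theorem 1(b) to that system. ∎

### C. The Three Risk Configurations

**C1 – Interval uncertainty, no delay.** In [1, Thm. 2], the sign condition is imposed only on the summed matrices. This case reduces to Theorem 1 as well.

**Corollary 2.** *Consider $\dot x=Ax+B\Phi(Cx)$ with $\underline A\le A\le\overline A$, $B,C\ge0$, and a locally Lipschitz $\Phi$ satisfying (I). If $\underline A+B\gamma_1C$ is Metzler and $\overline A+B\gamma_2C$ is Hurwitz, the conclusions of Theorem 1 and Corollary 1 hold with $\tau=0$.*

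*Proof.* Choose $c$ with $\underline A+cI+B\gamma_1C\ge0$. The system is (1) with $\ell=1$, $\tau_1=0$, $A_0=-cI$ and $A_1=A+cI$. Assumption 1 holds with $H=\overline A+B\gamma_2C$. ∎

**C2 – Delay only.** The setting of [1, Thm. 3] is that of Theorem 1 with $\underline A_i=\overline A_i$.

**C3 – Delay and interval uncertainty.** The setting of [1, Thm. 4] is that of Theorem 1 itself. Part (a) is the local guarantee announced in the abstract of [1]. Part (b) is the conclusion printed in its Theorem 4, under a sector bound on the whole cone. The next section shows that a local bound does not suffice for that conclusion.

## V. Examples

**1) A local sector does not give global conclusions.** Consider the bias-free network

$$
N(y):=4\tanh y-2\tanh 2y=\frac{4\tanh^3y}{1+\tanh^2y}.
$$

It is increasing, $N(1)\approx1.118>1$, and $0\le N(y)\le4y^3\le y/4$ on $\Gamma=[0,1/4]$.

*Positivity can fail.* The system

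$$
\dot x(t)=-x(t)+\tfrac14x(t-1)-N\big(x(t-1)\big)
$$

satisfies Assumption 1 with $\Phi=-N$, sector $[-1/4,0]$ and $H=-3/4$. The nonnegative history $\phi(s)=-s$ gives $x(0)=0$ and $\dot x(0)=1/4-N(1)<0$.

*Convergence can fail, even if the output history lies in $\Gamma$.* The system

$$
\dot x_1(t)=-x_1(t)+x_2(t)+N\big(x_1(t-1)\big),\qquad\dot x_2(t)=-x_2(t),\qquad y=x_1,
$$

satisfies Assumption 1 with sector $[0,1/4]$; the eigenvalues of $H$ are $-3/4$ and $-1$. Take $\phi\equiv(0,4)^\top$. Induction over unit intervals gives $x_1(t)\ge4te^{-t}$ for $t\ge0$, so $x_1\ge8e^{-2}>1$ on $[1,2]$. If $x_1\ge1$ on $[k-1,k]$, then $\dot x_1\ge1-x_1$ on $[k,k+1]$, so $x_1\ge1$ there too. Hence $x_1(t)\ge1$ for all $t\ge1$.

**2) The benchmark of [1].** Here $\ell=1$, $B_1=\mathbf 1$, $C=\mathbf 1^\top$ and

$$
\underline A_0=\begin{bmatrix}-8&2&1\\3&-10&2\\1&2&-8\end{bmatrix},\quad
\overline A_0=\underline A_0+0.5\,\mathbf 1\mathbf 1^\top,\quad
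\underline A_1=3\,\mathbf 1\mathbf 1^\top,\quad
\overline A_1=3.5\,\mathbf 1\mathbf 1^\top .
$$

We take as given the sector $[-3,-2.44]$ on $\Gamma=[0,4.5]$ reported in [1]. Then $\underline A_1+B_1\gamma_1C=0$, $\overline A_0\mathbf 1=-3.5\cdot\mathbf 1$ and $M\mathbf 1=3.18\cdot\mathbf 1$. So Assumption 1 holds, and (2) is satisfied by $v=\mathbf 1$ and the positive root of

$$
\lambda+3.18\,e^{\lambda\tau}=3.5 .
$$

For every delay and every admissible plant, each history with values in $[0,1.5]^3$ therefore gives $0\le x_j(t)\le1.5\,e^{-\lambda t}$. No larger rate is valid for the whole class. Indeed, for $A_i=\overline A_i$, $\tau_1=\tau$ and $\Phi(y)=\gamma_2y$, every multiple of $e^{-\lambda t}\mathbf 1$ is a solution.

## VI. Conclusion

The positive Lur'e certificate of [1] reduces to the invariance inequality (4). Its lower half gives positivity, and its upper half gives decay and keeps the output where the sector bound applies. The guarantee is local when the sector holds near the origin of the nonnegative orthant, and global when it holds on the whole orthant. In both cases the delays affect only the certified rate.
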